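# Extrapolating the Discount Curve — a Sharp Worst-Case Horizon from Factor Structure and Good-Deal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a discount curve can be extrapolated beyond the longest traded maturity $L$. We consider arbitrage-free markets with a nonnegative short rate, in which zero-coupon bonds of all maturities up to $L$ trade at all times and prices obey a good-deal bound. In place of a model or a smoothness condition, we assume known bounds $v_1\ge\dots\ge v_m$ on the mean squared error of describing the traded curve by $1,\dots,m$ given factors. A ridge regression on sliding maturity windows then extrapolates with an explicit error bound, and its prices are the costs of explicit rolling hedges. As $m\to\infty$, it reaches the best possible worst-case horizon. For subexponentially decaying $v_n$, this horizon is $(L/\pi^2)\sum_{n\le m}n^{-1}\log(v_{n-1}/v_n)$, provided the sum diverges. For $v_n=q^n$, it is $L\log m/\log\frac{1+k}{1-k}$, where $k$ is the elliptic modulus with nome $q$. If the bounds hold for all $n$ and $\sum n^{-2}\log(1/v_n)$ diverges, the traded maturities determine the whole curve. Whenever this series converges, there is a stationary market in which they do not determine the infinite-maturity yield.

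**Keywords:** yield curve extrapolation, principal components, ridge regression, long-dated liabilities, good-deal bounds

**JEL classification:** C14, C38, E43, G12, G22

## 1 Introduction

Insurers and pension funds owe payments that fall due after the longest government bond has matured. Valuing them requires a discount curve at maturities where no prices exist. Filipović, Pelger, and Ye (2023), henceforth FPY, estimate the curve at traded maturities by kernel ridge regression. They argue that going further takes assumptions on the untraded region that the data generally cannot check, and they leave the infinite-maturity yield to the user. Separately, they study the principal components of their panel of discount curves.

We show that these principal components govern how far extrapolation can go. The reason is that every distant payment date eventually enters the traded range. Absent arbitrage, each segment of today's curve is therefore a weighted average of future traded curves. A good-deal bound controls the weights, so every segment inherits the factor structure of the traded range. This restricts the continuation of the curve, whatever the shapes of the factors.

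We work with a nonnegative short rate, frictionless trading of all zero-coupon maturities up to a fixed limit, and known bounds on the factor residuals. In this setting we obtain three results.

First, we construct a linear extrapolator with a non-asymptotic error bound. The bound holds against every arbitrage-free extension that satisfies the good-deal bound. The extrapolated value of a liability is the initial cost of a predetermined schedule of bond purchases that matches its cash flows exactly, and the same bound controls all later outlays.

Second, we find the exact asymptotic horizon of extrapolation, in the worst case over markets with given residual bounds. We do so for geometrically decaying residuals, and for subexponentially decaying residuals whenever the horizon is unbounded. Short of the horizon, our estimator is accurate. Past it, no method is, even with complete knowledge of the traded market. This is our main result.

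Third, we give a condition on the residuals under which all extensions with a good-deal bound coincide at all maturities. No weaker decay condition suffices.

Existing work on extrapolation mostly prescribes a limiting rate, as in Smith and Wilson (2001), or a parametric model, as in Balter, Pelsser, and Schotman (2021) and Christensen, Lopez, and Mussche (2022). Celary, Eksi-Altay, Filipović, and Krühner (2026) classify the kernels whose regression spaces are invariant under the no-arbitrage drift. Filipović (2026) gives model-free static replication bounds, but static super-replication is infeasible for payments after the last traded date. De Vries and Toda (2026) minimize first-order losses over a prescribed set of curve shocks. The closest economic idea is that of Neuberger (1999), who hedges long commitments with short futures when each new contract is priced approximately as a linear function of existing ones. We assume no such relation. We also allow infinitely many factors, in which case risk can be specific to a maturity range (Carmona and Tehranchi, 2004).

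Mathematically, we build on the outer functions of Wiener–Kolmogorov–Krein prediction theory (Dym and McKean, 1976), the trace argument of Landau (1967), and the eigenvalue asymptotics of Widom (1964). Demanet and Townsend (2019) and Trefethen (2020) find sharp limits on extrapolation for functions assumed analytic in a known domain. Our upper bounds need no regularity and hold uniformly over all factor loadings.

Section 2 sets up the problem and states the theorems. Section 3 discusses their economic content and limitations, and Section 4 concludes. All proofs are in the appendix.

## 2 Extrapolating the Discount Curve

We begin with the market and its factor structure. The estimator comes next, followed by the limits that apply to all estimators.

### 2.1 Extrapolation Problem

We measure time in units of the longest traded maturity, so that $L=1$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2(0,1)$. For a function $G$, we write $S_tG$ for the window $x\mapsto G(t+x)$, $0<x<1$.

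On a filtered probability space, let $r_t\ge0$ be an adapted, locally integrable short rate, and let $B_t=\exp\int_0^tr_s\,ds$. At each time $t$, zero-coupon bonds with time to maturity $x\in[0,1]$ trade at adapted, jointly measurable prices $g_t(x)\in(0,1]$. A *pricing density* is a strictly positive martingale $Z$ with $Z_0=1$ such that

$$g_t^Z(x)=\mathbb E\left[\frac{Z_{t+x}B_t}{Z_tB_{t+x}}\,\Big|\,\mathcal F_t\right],\qquad x\ge0,\tag{1}$$

agrees with $g_t(x)$ for $x\le1$. Each pricing density thus defines an arbitrage-free extension of the curve.

We call $Z$ *$\Lambda$-bounded* if $\mathbb E[Z_t^2\mid\mathcal F_0]\le e^{\Lambda^2t}$ for all $t$. This is a good-deal bound in the spirit of Cochrane and Saá-Requejo (2000). In a diffusion model, it holds if the market price of risk never exceeds $\Lambda$.

Our target is today's curve $g_0^Z$ on $[1,1+h]$. Iterated expectations give

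$$S_tg_0^Z=\mathbb E\big[(Z_t/B_t)\,g_t\mid\mathcal F_0\big],\qquad t\ge0.\tag{2}$$

We describe the factor structure by deterministic subspaces $V_1\subset\dots\subset V_m$ of $L^2(0,1)$ with $\dim V_n\le n$, and numbers $1=v_0\ge v_1\ge\dots\ge v_m>0$, such that

$$\int_0^\infty e^{-t}\,\mathbb E\big[\operatorname{dist}(g_t,V_n)^2\big]\,dt\le v_n,\qquad n=1,\dots,m.\tag{3}$$

The best subspaces are spanned by the leading eigenfunctions of $\Gamma=\int_0^\infty e^{-t}\,\mathbb E[g_t\otimes g_t]\,dt$. The left side of (3) then equals $v_n^*$, the sum of all eigenvalues of $\Gamma$ except the $n$ largest. If $g_t$ is stationary, $v_n^*$ is the residual of an uncentered principal component analysis of the traded curve. Condition (3) involves only traded maturities, and it says nothing about components beyond the $m$-th.

### 2.2 General Solution

Let $\bar g$ be any estimate of today's traded curve with

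$$\mathbb E\|\bar g-g_0\|^2\le v_m.\tag{4}$$

The FPY estimator is a natural candidate. Condition (4) tells us to stop adding factors once the residual reaches the estimation error.

Fix $\Lambda\ge0$ and $\gamma\in(0,1)$, and set $2\rho=1+\Lambda^2$. With $\Pi_n$ the orthogonal projection on $V_n$, define

$$W=I+\sum_{n=1}^m\big(v_n^{-\gamma}-v_{n-1}^{-\gamma}\big)(I-\Pi_n).\tag{5}$$

The form $\langle W\cdot,\cdot\rangle$ penalizes shapes that are rare in the traded curve. We apply it to every window of the candidate curve and solve

$$\min_{G\in\mathcal G}\Big\{\underbrace{v_m^{-\gamma}\,\|S_0G-\bar g\|^2}_{\text{fit}}+\underbrace{\int_0^\infty e^{-2\rho t}\langle WS_tG,S_tG\rangle\,dt}_{\text{factor structure}}\Big\}\tag{6}$$

over $\mathcal G=L^2((0,\infty),e^{-2\rho x}dx)$. The accuracy of the solution depends on the residuals through

$$U(Y)=\frac2\pi\sum_{n=1}^m\log\frac{v_{n-1}}{v_n}\,\arctan\frac{Y}{\pi n},\qquad \mathcal E(h)=\frac{4\,e^{(1+\Lambda^2)(1+h)}}{1-\gamma}\,\inf_{Y>0}e^{2Yh-\gamma U(Y)}.$$

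**Theorem 1 (Ridge extrapolation and hedging)**
*Assume (3) and (4). Problem (6) has a unique solution $\hat g$, which is linear in $\bar g$. For every $h>0$ the following hold.*

*(i) For every $\Lambda$-bounded pricing density $Z$,*

$$\mathbb E\int_1^{1+h}\big(\hat g(x)-g_0^Z(x)\big)^2dx\le\mathcal E(h).\tag{7}$$

*(ii) Let $\ell$ be a deterministic, square-integrable liability stream supported in $[1,1+h]$. There are a deterministic initial bond portfolio $\theta^0\in L^2(0,1)$ and deterministic purchase rates $\theta_t\in L^2(0,1)$, $t>0$, whose redemptions match the liability:*

$$\theta^0(s)1_{\{s<1\}}+\int_{(s-1)^+}^s\theta_t(s-t)\,dt=\ell(s)\quad\text{for almost all }s>0.\tag{8}$$

*The initial cost at the prices $\bar g$, and the later outlays, satisfy*

$$\langle\theta^0,\bar g\rangle=\int\ell\,\hat g\,dx,\qquad \mathbb E\Big[\Big(\int_0^\infty|\langle\theta_t,g_t\rangle|\,dt\Big)^2\Big]\le\mathcal E(h)\int\ell^2dx.\tag{9}$$

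FPY emphasize that their estimated discount bonds are portfolios of traded securities. Part (ii) carries this property beyond the last traded maturity, up to the error in (9). It does not use the good-deal bound. No long-run yield enters (6).

### 2.3 Extrapolation Horizon

Fix $\Lambda>0$ and a positive sequence $1=v_0\ge v_1\ge\cdots$. The part of the curve that the traded market leaves undetermined is measured by

$$\Delta_m(h)=\sup\ \mathbb E\int_1^{1+h}\big(g_0^Z(x)-g_0^{Z'}(x)\big)^2dx.$$

The supremum runs over all markets that satisfy (3) for some subspaces, and all pairs $Z,Z'$ of $\Lambda$-bounded pricing densities of the same market. The two densities produce identical traded prices at all dates and in all states. Hence every method has worst-case mean squared error at least $\Delta_m(h)/4$, regardless of the amount of data.

Let $R_m(h)$ be the supremum of the left side of (7) under the hypotheses of Theorem 1, minimized over $\gamma$. Then $\Delta_m(h)\le4R_m(h)$.

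We write $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\varphi)^{-1/2}d\varphi$ and $k'=\sqrt{1-k^2}$. The *nome* of $k\in(0,1)$ is $\exp(-\pi K(k')/K(k))$. It increases from $0$ to $1$ with $k$.

**Theorem 2 (Sharp horizon)**

*(i) Suppose that $\log(1/v_n)=o(n)$ and that*

$$H_m=\frac1{\pi^2}\sum_{n=1}^m\frac1n\log\frac{v_{n-1}}{v_n}\tag{10}$$

*tends to infinity. Then $H_m^{-1}\log R_m(cH_m)\to-\infty$ for every $c\in(0,1)$.*

*(ii) Suppose that $v_n=q^n$ with $q\in(0,1)$. Let $k$ have nome $q$, and set*

$$H_m=\frac{\log m}{\log\frac{1+k}{1-k}}.\tag{11}$$

*Then, for every $c\in(0,1)$, both $R_m(cH_m)$ and $\Delta_m(cH_m)$ equal $\exp(-m^{1-c+o(1)})$ as $m\to\infty$.*

*(iii) In both cases, for every $c>1$ there is a constant $C$ such that $\Delta_m(cH_m)\ge H_m^{-C}$ for all large $m$.*

*The lower bounds remain true if $\Delta_m$ is restricted to stationary markets.*

A bond with yield $y>0$ and maturity $h$ is worth $e^{-yh}$. Short of $H_m$, the error of the ridge extrapolator is asymptotically negligible on this scale, for every $y$. Past $H_m$, the worst-case error of any method exceeds this scale, for every $y$. The threshold does not depend on $\Lambda$.

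Formula (10) gives each factor a value in units of maturity. The $n$-th factor extends the horizon by $1/(\pi^2n)$ times the logarithm of the ratio by which it reduces the residual. For geometric decay, the exact horizon is (11), and the ratio of its leading coefficient to that of (10) tends to one as $q\to1$.

### 2.4 Infinite-Maturity Yield

We now let all principal components enter, with the convention $\log(1/0)=\infty$.

**Theorem 3 (Identification of the whole curve)**

*(i) Suppose that the principal component residuals of the traded curve satisfy*

$$\sum_{n\ge1}\frac{\log(1/v_n^*)}{n^2}=\infty.\tag{12}$$

*Then all pricing densities that are $\Lambda$-bounded for some finite $\Lambda$ give the same $g_0^Z(x)$, almost surely, for every $x\ge0$. The $V_n$ and $v_n$ in Theorem 1 can be chosen so that $\mathcal E(h)\to0$ as $m\to\infty$, for every $h$.*

*(ii) Let $\Lambda>0$, and let $1=v_0\ge v_1\ge\cdots>0$ satisfy $\sum_{n\ge1} n^{-2}\log(1/v_n)<\infty$. Then there is a stationary market with a bounded, infinitely differentiable short rate and $v_n^*\le v_n$ for all $n$, which has two $\Lambda$-bounded pricing densities with different infinite-maturity yields.*

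Under (12) and a good-deal bound, the infinite-maturity yield, if it exists, is therefore not a free parameter. Part (ii) shows that (12) is the weakest decay condition with this property. We do not claim that it is necessary in each individual market.

### 2.5 Special Cases

**Linear factor models:** If the traded curves lie in a finite-dimensional space, as in Filipović, Larsson, and Trolle (2017), then $v_n^*=0$ for large $n$, and (12) holds.

**Analytic curves:** Suppose that the traded curves are stationary and analytic in a fixed complex neighborhood of $[0,1]$, with a square-integrable supremum there. Polynomial approximation gives geometric residual bounds, so (12) holds. Competing extensions need not be assumed analytic.

**Rough curves:** Let $X_s=1+\eta\sum_{j\ge1}4^{-j}\cos(2^js+\varphi_j)$, with independent uniform phases known at time zero. Let $g_t(x)=e^{-rx}X_{t+x}/X_t$, with $r>0$ and $\eta$ small. These curves are not twice differentiable, yet $v_{2n+1}^*=O(16^{-n})$, and (12) holds.

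**Sobolev smoothness:** A bound on finitely many derivatives, such as the FPY smoothness measure, guarantees only polynomial decay of the residuals. Theorem 3(ii) applies to every such rate. This supports the caution of FPY when smoothness is all that is known.

## 3 Economic Importance

Since Litterman and Scheinkman (1991), the success of a few principal components has been read as evidence that few shocks drive interest rates. Crump and Gospodinov (2022) warn that it can instead reflect local correlation across maturities. Our results hold under either reading, because they use only the size of the residuals.

Theorem 2 also shows how expensive a longer horizon is. Suppose that each factor divides the root mean squared residual by three. Then $q=1/9$, $k\approx0.914$ and $H_m\approx0.32\log m$. To leading order, the number of reliable digits halves with every further $0.22L$ of maturity, or about seven years when $L$ is thirty years. This illustrates the asymptotic formula and is not an empirical estimate.

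The results have several limitations. Condition (3) concerns future curves, so measuring it from history requires stationarity, and we do not analyze the sampling error of that measurement. The good-deal bound restricts the prices of untraded risks and remains an assumption. The hedges may involve large offsetting positions and trades after the last liability date, and we ignore transaction costs. Finally, the constants in $\mathcal E(h)$ are not optimized and may be large when $m$ is small.

## 4 Conclusion

Absence of arbitrage, combined with a good-deal bound, transfers the factor structure of traded bonds to maturities that do not trade. A ridge regression turns this into an extrapolated curve and a hedge. For geometric residuals, and for subexponential residuals with an unbounded horizon, it asymptotically reaches as far as any method can in the worst case. Whether given residual bounds guarantee a unique curve at all maturities is decided by the divergence of a single series.

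## A Theory

We first prove a deterministic inequality that underlies all upper bounds. We then sharpen it for geometric residuals and construct the markets that give the lower bounds.

### A.1 A Weighted Inequality

Let $e_\xi(x)=e^{i\xi x}$, a unit vector in $L^2(0,1)$. Subspaces and operators are complexified where needed. Let $P_Y(\xi)=Y/(\pi(Y^2+\xi^2))$ be the Poisson kernel.

We use two standard facts about the Hardy space $H^2$ of the right half-plane (Dym and McKean, 1976, Chapter 2).

- $H^2$ consists of the Laplace transforms of functions in $L^2(0,\infty)$. Their $L^2$ norms on vertical lines are nonincreasing in the abscissa.
- For bounded real measurable $u$, there is a bounded outer function $\phi$ with $\log|\phi(i\xi)|^2=u(\xi)$ almost everywhere and $\log|\phi(Y+i\xi)|^2=(P_Y*u)(\xi)$. If $u$ is even, $\phi$ can be taken positive on the real axis.

Let $f\in L^2(0,\infty)$ be extended by zero and have Laplace transform $F$. The Fourier transform of $t\mapsto S_tf$ is $F(i\xi)e_\xi$. Thus, for every bounded operator $A$,

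$$\int_{\mathbb R}\langle AS_tf,S_tf\rangle\,dt=\frac1{2\pi}\int_{\mathbb R}|F(i\xi)|^2\langle Ae_\xi,e_\xi\rangle\,d\xi.\tag{13}$$

For $W$ as in (5), put $\omega(\xi)=\langle We_\xi,e_\xi\rangle\in[1,v_m^{-\gamma}]$. Its reciprocal has the form of the spectral estimator of Capon (1969). Define

$$U_*(Y)=\inf\,(P_Y*\log\omega)(\xi_0),$$

where the infimum is over $\xi_0\in\mathbb R$ and all nested subspaces with $\dim V_n\le n$.

Write $N(G)^2$ for the second term in (6), and set $\|G\|_*^2=v_m^{-\gamma}\|S_0G\|^2+N(G)^2$. Since $I\le W\le v_m^{-\gamma}I$, this is an equivalent Hilbert norm on $\mathcal G$.

**Lemma 1**
*For all $D\in\mathcal G$ and $h,Y>0$,*

$$\int_1^{1+h}D^2\,dx\le2\,e^{2\rho(1+h)+2Yh-U_*(Y)}\,\|D\|_*^2.$$

*Proof.* Let $D^+=D1_{(1,\infty)}$. We have $N(D-D^+)^2\le v_m^{-\gamma}\|S_0D\|^2$, and so $N(D^+)^2\le2\|D\|_*^2$.

Put $f(s)=e^{-\rho s}D^+(1+s)$, which lies in $L^2(0,\infty)$. Then

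$$(S_{t-1}f)(x)=e^{\rho(1-t)}e^{-\rho x}(S_tD^+)(x).$$

Let $W'$ and $\omega'$ be built from the subspaces $e^{-\rho x}V_n$. Multiplication by $e^{-\rho x}$ is a contraction of $L^2(0,1)$. The form of $W$ is a nonnegative combination of the squared norm and the squared distances to the $V_n$. With (13), this gives

$$\frac1{2\pi}\int|F(i\xi)|^2\omega'(\xi)\,d\xi=\int_{\mathbb R}\langle W'S_tf,S_tf\rangle\,dt\le2e^{2\rho}\|D\|_*^2.$$

Let $\phi$ be outer with $|\phi(i\xi)|^2=\omega'(\xi)$. Then $F\phi\in H^2$, and $|\phi|^2\ge e^{U_*(Y)}$ on the line with abscissa $Y$. Therefore

$$e^{U_*(Y)}\int_0^\infty f(s)^2e^{-2Ys}ds\le\frac1{2\pi}\int|(F\phi)(Y+i\xi)|^2d\xi\le2e^{2\rho}\|D\|_*^2.$$

Finally, $\int_1^{1+h}D^2\,dx\le e^{2(\rho+Y)h}\int_0^\infty f(s)^2e^{-2Ys}ds$. □

**Lemma 2**
*We have $U_*(Y)\ge\gamma U(Y)$.*

*Proof.* Let $p_n(\xi)=\|\Pi_ne_\xi\|^2$. Jensen's inequality gives

$$\log\omega(\xi)\ge\langle(\log W)e_\xi,e_\xi\rangle=\gamma\sum_{n=1}^m\log\frac{v_{n-1}}{v_n}\,\big(1-p_n(\xi)\big).$$

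Now $0\le p_n\le1$, and $\int p_n\,d\xi=2\pi\dim V_n\le2\pi n$ by Plancherel's theorem. As $P_Y$ is even and decreasing in $|\xi|$, we get $P_Y*p_n\le\int_{-\pi n}^{\pi n}P_Y$. Hence $P_Y*(1-p_n)\ge\frac2\pi\arctan\frac Y{\pi n}$. □

### A.2 Proof of Theorem 1

Let $C_h$ be the infimum over $Y$ of the constant in Lemma 1. By Lemma 2, $2C_h/(1-\gamma)\le\mathcal E(h)$. By (3) and $\|g_t\|\le1$,

$$\int_0^\infty e^{-t}\,\mathbb E\langle Wg_t,g_t\rangle\,dt\le1+\sum_{n=1}^m\big(v_n^{-\gamma}-v_{n-1}^{-\gamma}\big)v_n\le1+\int_0^1\gamma v^{-\gamma}dv=\frac1{1-\gamma}.\tag{14}$$

Let $J$ be the objective in (6). By the Riesz theorem there is a unique $\hat g\in\mathcal G$, linear in $\bar g$, with

$$\langle\hat g,D\rangle_*=v_m^{-\gamma}\langle\bar g,S_0D\rangle\quad\text{for all }D\in\mathcal G.\tag{15}$$

Then $J(G)=J(\hat g)+\|G-\hat g\|_*^2$, so $\hat g$ is the unique minimizer.

(i) Let $G=g_0^Z$, which is bounded and so lies in $\mathcal G$. From (2), $B_t\ge1$ and the conditional Cauchy–Schwarz inequality,

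$$\langle WS_tG,S_tG\rangle\le e^{\Lambda^2t}\,\mathbb E\big[\langle Wg_t,g_t\rangle\mid\mathcal F_0\big].$$

With (4) and (14), we obtain

$$\mathbb E\|G-\hat g\|_*^2\le\mathbb EJ(G)\le v_m^{1-\gamma}+\frac1{1-\gamma}\le\frac2{1-\gamma}.$$

Lemma 1 now yields

$$\mathbb E\int_1^{1+h}(\hat g-g_0^Z)^2dx\le\frac4{1-\gamma}\,e^{2\rho(1+h)+2Yh-U_*(Y)}\quad\text{for all }Y>0,\tag{16}$$

which implies (7).

(ii) By Lemma 1, there is $w\in\mathcal G$ with $\langle w,D\rangle_*=\int\ell D\,dx$ for all $D\in\mathcal G$, and $\|w\|_*^2\le C_h\int\ell^2dx$. Set

$$\theta^0=v_m^{-\gamma}S_0w,\qquad\theta_t=e^{-2\rho t}WS_tw.$$

The identity defining $w$ reads $\int\ell D\,dx=\langle\theta^0,S_0D\rangle+\int_0^\infty\langle\theta_t,S_tD\rangle\,dt$. Fubini's theorem turns this into (8). Taking $D=w$ in (15) gives the first part of (9). For the second part, the Cauchy–Schwarz inequality gives

$$\Big(\int_0^\infty|\langle\theta_t,g_t\rangle|\,dt\Big)^2\le N(w)^2\int_0^\infty e^{-2\rho t}\langle Wg_t,g_t\rangle\,dt,$$

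and (14) applies because $2\rho\ge1$. □

### A.3 Geometric Residuals

In this subsection $v_n=q^n$, and $k$ has nome $q$. We write

$$a=\log\frac1q=\frac{\pi K(k')}{K(k)},\qquad\kappa=\frac{\pi}{2\operatorname{artanh}k},$$

so that (11) reads $H_m=(\kappa/\pi)\log m$. To improve on Lemma 2, we test $W$ on many nearly dependent exponentials at once. The next two lemmas choose their frequencies and bound their Gram determinant.

For signed densities $\sigma,\sigma'$, let

$$\Phi^\sigma(\xi)=-\int\log|\xi-y|\,\sigma(y)\,dy,\qquad\mathcal I(\sigma,\sigma')=\int\Phi^\sigma\sigma'\,d\xi,\qquad\mathcal I(\sigma)=\mathcal I(\sigma,\sigma).$$

When the total masses are zero, $\mathcal I$ is invariant under a common mass-preserving dilation.

**Lemma 3**
*There are even probability densities $\mu$ and $\nu$ with the following properties. The density $\mu$ is square-integrable, compactly supported and nonincreasing in $|\xi|$. The density $\nu$ satisfies $0<\nu\le1/(2\pi)$ and $\nu(\xi)=O(\xi^{-2})$. With $M=\int|\xi|\mu(\xi)\,d\xi$,*

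$$\mathcal I(\mu-\nu)=a/2-\kappa M.$$

*Proof.* Write $K=K(k)$. Let $R(z)=\sqrt{(k^2-z^2)(1-z^2)}$ in the upper half-plane, with $R(0)=k$. The restrictions of $1/(2K|R|)$ to $\{|\xi|<k\}$ and to $\{|\xi|>1\}$ are probability densities, which we call $\tau^+$ and $\tau^-$. Their difference $\tau$ is the classical equilibrium charge of this condenser; see Saff and Totik (1997) for background.

The Cauchy transform $\int\tau(y)(z-y)^{-1}dy$ equals $-i\pi/(2KR(z))$, since both functions vanish at infinity and have boundary imaginary part $-\pi\tau$. Taking real parts shows that $(\Phi^\tau)'$ vanishes on $(0,k)$ and $(1,\infty)$, and equals $-\pi/(2K|R|)$ on $(k,1)$. We use the integrals

$$\int_k^1\frac{dy}{|R(y)|}=K(k'),\qquad\int_k^1\frac{dy}{y|R(y)|}=\frac\pi{2k},\qquad\int_1^\infty\frac{dy}{y|R(y)|}=\frac{\operatorname{artanh}k}k.$$

As $\Phi^\tau(\infty)=0$, we get $\Phi^\tau=0$ for $|\xi|\ge1$ and $\Phi^\tau=a/2$ for $|\xi|\le k$.

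Write $\tau_t=\tau(\cdot/t)/t$, and similarly for $\tau^\pm$. Define $\mu_0=\int_0^1\tau_t^+dt$, $\nu_0=\int_0^1\tau_t^-dt$ and $\sigma=\mu_0-\nu_0$. Explicitly, $\mu_0$ and $\nu_0$ are the functions $\int_{|\xi|}^\infty\tau^\pm(y)\,dy/y$. They have the stated properties, except that $\max\nu_0=\operatorname{artanh}k/(2Kk)$.

For $|\xi|\le k$, integration by parts gives

$$\Phi^\sigma(\xi)=\int_0^1\Phi^\tau(\xi/t)\,dt=|\xi|\int_{|\xi|}^\infty\frac{\Phi^\tau(y)}{y^2}dy=\frac a2-\frac{\pi^2|\xi|}{4Kk}.$$

By dilation invariance,

$$\mathcal I(\sigma)=2\int_0^1\!\!\int_0^s\mathcal I(\tau_{t/s},\tau)\,dt\,ds=\mathcal I(\sigma,\tau).$$

Since $\Phi^\sigma=0$ for $|\xi|\ge1$, and $\int|\xi|\tau^+d\xi=2\int|\xi|\mu_0\,d\xi$, we conclude that

$$\mathcal I(\sigma)=\frac a2-\frac{\pi^2}{2Kk}\int|\xi|\mu_0\,d\xi.$$

Dilating $\mu_0$ and $\nu_0$ by the factor $\pi\operatorname{artanh}k/(Kk)$ gives $\mu$ and $\nu$. □

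**Lemma 4**
*Let $X_1,\dots,X_n$ be independent with density $\mu$, and let $\mathbf G_n$ be the Gram matrix of $e_{nX_1},\dots,e_{nX_n}$. Then*

$$\liminf_{n\to\infty}n^{-2}\,\mathbb E\log\det\mathbf G_n\ge-\mathcal I(\mu-\nu).$$

*Proof.* Let $Q$ be the quantile function of $\nu$. Let $y_j$ be $Q((j-\frac12)/n)$, rounded down to a multiple of $2\pi/n$. Since $\nu\le1/(2\pi)$, we have $|y_i-y_j|\ge2\pi|i-j|/n$. So the $e_{ny_j}$ are orthonormal, and Bessel's inequality gives $\det\mathbf G_n\ge|\det(\langle e_{nX_i},e_{ny_j}\rangle)|^2$.

The $(l,j)$ entry of the last matrix is $(e^{inX_l}-1)/(in(X_l-y_j))$. By Cauchy's determinant formula,

$$\begin{aligned}\log\det\mathbf G_n\ge{}&\sum_{i\ne j}\log|X_i-X_j|+\sum_{i\ne j}\log|y_i-y_j|\\&-2\sum_{i,j}\log|X_i-y_j|+2\sum_j\log\frac{|2\sin(nX_j/2)|}n.\end{aligned}$$

Take expectations and divide by $n^2$. The first term tends to $-\mathcal I(\mu)$. The last tends to zero, because $\mu\in L^2$ has compact support, on which $\log|2\sin(n\xi/2)|$ is bounded in $L^2$ uniformly in $n$.

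For the other two terms, put $Q_n(p)=y_j$ for $p\in(\frac{j-1}n,\frac jn]$. Then $Q_n\to Q$ pointwise and $|Q_n(p)|\le C/(p(1-p))$. The potential $\Phi^\mu$ is continuous and grows logarithmically. By dominated convergence, the third term tends to $2\mathcal I(\mu,\nu)$.

If $p$ and $p'$ lie in different cells, then $|Q_n(p)-Q_n(p')|\ge\pi|p-p'|$. By Fatou's lemma, the second term has lower limit at least $-\mathcal I(\nu)$. □

**Lemma 5**
*Fix $\beta\in(0,1)$, and let $Y=m^\beta$. Then*

$$\liminf_{m\to\infty}\frac{U_*(Y)}{2YH_m}\ge(1-\beta)\Big(1-\frac{(1-\gamma)a}{2\kappa M}\Big).$$

*Proof.* Since $U_*\ge0$, we may assume that $b=\kappa M-(1-\gamma)a/2$ is positive.

Let $j\le n\le m$, and put $V_0=\{0\}$. Every $j$-dimensional subspace contains a nonzero vector orthogonal to $V_{j-1}$. So the compression of $W$ to any $n$-dimensional subspace has $j$-th smallest eigenvalue at least $q^{-\gamma(j-1)}$. For distinct $\xi_1,\dots,\xi_n$, Hadamard's inequality then gives

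$$\prod_{j=1}^n\omega(\xi_j)\ge\det\big(\langle We_{\xi_i},e_{\xi_j}\rangle\big)\ge q^{-\gamma n(n-1)/2}\det\big(\langle e_{\xi_i},e_{\xi_j}\rangle\big).$$

Take $\xi_j=\xi_0+nX_j$, and note that the Gram matrix does not depend on $\xi_0$. Taking logarithms and expectations, Lemmas 3 and 4 yield

$$\int\log\omega(\xi_0+\xi)\,\mu(\xi/n)\,d\xi\ge n^2(b-o(1))\quad\text{as }n\to\infty,$$

uniformly in $\xi_0$, in $m\ge n$ and in the subspaces.

Let $n_0=\lceil Y\log m\rceil$ and $\Psi(\xi)=\sum_{n=n_0}^mn^{-3}\mu(\xi/n)$. Let $\bar\Psi(\xi)$ be the average of $\Psi$ over $[\xi-Y,\xi+Y]$. Summing over $n$ and averaging over shifts of $\xi_0$, we obtain

$$\int\log\omega(\xi_0+\xi)\,\bar\Psi(\xi)\,d\xi\ge(b-o(1))(1-\beta)\log m.\tag{17}$$

It remains to compare $\bar\Psi$ with $P_Y$. By the monotonicity of $\mu$,

$$\Psi(\xi)\le(1+1/n_0)^3\int_0^\infty s^{-3}\mu(\xi/s)\,ds=(1+1/n_0)^3\frac M{2\xi^2}.$$

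Also $\int\Psi\,d\xi\le2/n_0$, so $\bar\Psi\le1/(Yn_0)$. Fix $T>1$. We use the first bound for $|\xi|\ge TY$ and the second otherwise, and find

$$(Y^2+\xi^2)\bar\Psi(\xi)\le\max\Big\{(1+1/n_0)^3\frac{1+T^2}{(T-1)^2}\frac M2,\ \frac{1+T^2}{\log m}\Big\}.$$

As $T$ is arbitrary, $P_Y\ge(1-o(1))\frac{2Y}{\pi M}\bar\Psi$ uniformly on $\mathbb R$. Since $\log\omega\ge0$, the claim follows from (17). □

### A.4 Markets with Undetermined Long Bonds

The lower bounds come from markets in which news about the short rate arrives more than one unit of time before it takes effect. No traded bond is exposed to such news, so its price of risk is undetermined.

**Lemma 6**
*Let $u\ge0$ be even, bounded and measurable. Suppose that $A\ge1$ and nested subspaces $\tilde V_n$ with $\dim\tilde V_n\le n$ satisfy*

$$\frac1{2\pi}\int\frac{e^{-u(\xi)}}{(1+\xi^2)^3}\operatorname{dist}(e_\xi,\tilde V_{n-1})^2\,d\xi\le Av_n,\qquad n=1,\dots,m.\tag{18}$$

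*Put $\bar u(Y)=(P_Y*u)(0)$. Then, for $h\ge3$ and $Y>0$,*

$$\Delta_m(h)^{1/2}\ge\frac{c_\Lambda}{h^2\sqrt A}\Big(\frac{\sqrt{2Y}}{(1+Y)^3}e^{-\bar u(Y)/2}-e^{-Y(h-2)}\Big),\tag{19}$$

*where $c_\Lambda>0$ depends only on $\Lambda$. This also holds with $\Delta_m$ restricted to stationary markets.*

*Proof.* Let $\phi$ be outer with $|\phi(i\xi)|^2=e^{-u(\xi)}$, and positive on the real axis. Then $F(z)=\phi(z)(1+z)^{-3}$ is the Laplace transform of a real function $d\in C^1(\mathbb R)$ that vanishes on $(-\infty,0]$. Fourier inversion and Plancherel's theorem give $|d|,|d'|\le1/\pi$ and $\int d^2\le1$.

Set $r=1/h$, $\eta=1/(4h^2\sqrt A)$ and $\tilde d(s)=e^{-rs}d(s)$. Let $t_0$ be uniform on $(0,1)$ and known at time zero, and let $t_i=t_0+i$ for $i\in\mathbb Z$. At each date $t_i$, an independent fair sign $\zeta_i$ is revealed. Define the stationary process

$$X_s=1+\eta\sum_{i\in\mathbb Z}\zeta_i\,\tilde d(s-t_i-1).$$

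Both $|\tilde d|$ and $|\tilde d'|$ are at most $e^{-rs}1_{\{s>0\}}$. Hence $|X_s-1|$ and $|X_s'|$ are at most $2h\eta\le r/2$, and the short rate $r-X_s'/X_s$ is nonnegative.

For $x\le1$, the ratio

$$g_t(x)=B_t/B_{t+x}=e^{-rx}X_{t+x}/X_t$$

is known at time $t$. Every strictly positive martingale starting at one is therefore a pricing density of this market.

Let $V_n=\operatorname{span}\{e^{-rx}\}+e^{-2rx}\tilde V_{n-1}$. Using $X_t\ge\frac12$, the orthogonality of the signs, the uniform law of $t_0$, and then (13) and (18), we find

$$\mathbb E\operatorname{dist}(g_t,V_n)^2\le4\eta^2\int_{-1}^\infty e^{-2rs}\operatorname{dist}(S_sd,\tilde V_{n-1})^2ds\le4\eta^2e^{2r}Av_n\le v_n.$$

So (3) holds.

With $\lambda=\min\{\Lambda,\frac12\}$, take $Z=1$ and $Z_t'=1+\lambda\zeta_11_{\{t\ge t_1\}}$. Both are $\Lambda$-bounded because $t_1>1$. Their extensions differ by

$$g_0^{Z'}(s)-g_0^Z(s)=\lambda\eta\,e^{-rs}\,\tilde d(s-t_1-1)/X_0.$$

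As $t_1<2$, the $L^2(1,1+h)$ norm of this difference is at least $\frac12e^{-3}\lambda\eta\,\|d\|_{L^2(0,h-2)}$. Splitting the Laplace integral at $h-2$ and applying the Cauchy–Schwarz inequality gives

$$\sqrt{2Y}\,F(Y)\le\|d\|_{L^2(0,h-2)}+e^{-Y(h-2)}.$$

Since $F(Y)=(1+Y)^{-3}e^{-\bar u(Y)/2}$, this proves (19). □

### A.5 Proof of Theorem 2

Throughout, $h=cH_m$, which tends to infinity.

**Upper bound in (i).** Fix $\gamma\in(c,1)$ and $Y>0$. We have $\arctan(Y/(\pi n))\sim Y/(\pi n)$ as $n\to\infty$, and the series in (10) diverges. Hence $U(Y)/H_m\to2Y$. By (7),

$$\limsup_{m\to\infty}H_m^{-1}\log R_m(h)\le(1+\Lambda^2)c-2Y(\gamma-c).$$

Now let $Y\to\infty$.

**Upper bound in (ii).** Fix $\beta\in(0,1-c)$. Choose $\gamma$ so close to one that the right side in Lemma 5 exceeds $c$. Then (16) with $Y=m^\beta$ gives $R_m(h)\le\exp(-m^\beta)$ for large $m$.

**Choice of $u$ for subexponential residuals.** Fix $\theta\in(0,1)$, and let

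$$u(\xi)=\sum_{n=1}^m\log\frac{v_{n-1}}{v_n}\,1_{\{|\xi|\ge\theta\pi n\}},\qquad\text{so that}\qquad\bar u(Y)=U(Y/\theta)\le\frac{2YH_m}\theta.\tag{20}$$

Choose $p\in(1,1/\theta)$. Let $\tilde V_n$ consist of the trigonometric polynomials with period $p$ and degree at most $(n-1)/2$. Let $|\xi|\le\theta\pi n$. There is $\delta>0$ such that, for large $n$, every frequency in $(2\pi/p)\mathbb Z$ omitted from $\tilde V_{n-1}$ is at distance at least $\delta n$ from $\xi$.

We use a standard cutoff (Hörmander, 1983, Chapter 1). Let $j=\lfloor(p-1)\delta n/(4e)\rfloor$. Let $\chi$ be the indicator of the interval of length $(1+p)/2$ centered at $\frac12$, convolved with $j$ centered uniform densities of width $(p-1)/(2j)$. Then $\chi=1$ on $[0,1]$, its support has length $p$, and

$$|\hat\chi(y)|\le\frac2{|y|}\Big(\frac{4j}{(p-1)|y|}\Big)^j\le\frac{2e^{-j}}{|y|}\quad\text{for }|y|\ge\delta n.$$

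Truncating the Fourier series of $\chi e_\xi$ shows that $\operatorname{dist}(e_\xi,\tilde V_{n-1})^2\le Ce^{-\delta'n}$, with $C,\delta'>0$ depending only on $\theta$ and $p$.

For $|\xi|\ge\theta\pi n$ we have $e^{-u(\xi)}\le v_n$. So the left side of (18) is at most $Ce^{-\delta'n}+v_n$. As $\log(1/v_n)=o(n)$, condition (18) holds with $A$ independent of $m$.

**Choice of $u$ for geometric residuals.** Fix $\kappa'>\kappa$, and let $u(\xi)=\min\{\kappa'|\xi|,am\}$. Direct integration gives

$$\bar u(Y)\le\frac{2\kappa'}\pi\,Y\Big(\log\frac mY+O(1)\Big),\qquad0<Y\le m.\tag{21}$$

We use the following theorem of Widom (1964), rescaled to the unit interval. Consider the convolution operator on $L^2(0,1)$ whose kernel has Fourier transform $e^{-\kappa'|\xi|}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. Then $\lambda_n^{1/n}$ converges to the nome of $\tanh(\pi/(2\kappa'))$.

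This limit is less than $q$, because $\tanh(\pi/(2\kappa))=k$. Let $\tilde V_n$ be spanned by the first $n$ eigenfunctions. Since $e^{-u(\xi)}\le e^{-\kappa'|\xi|}+q^m$, the left side of (18) is at most $\sum_{j\ge n}\lambda_j+q^m$. Again (18) holds with $A$ independent of $m$.

**Lower bound in (ii).** Fix $\beta\in(1-c,1)$, and choose $\kappa'>\kappa$ with $\kappa'(1-\beta)<\kappa c$. Let $Y=m^\beta$. By (21), there is $\vartheta<1$ with $\bar u(Y)\le2\vartheta Yh$ for large $m$. The bracket in (19) is then eventually at least $e^{-Yh}$. Thus $\Delta_m(h)\ge\exp(-Cm^\beta\log m)$. Together with the upper bound and $\Delta_m\le4R_m$, this proves (ii).

**Proof of (iii).** Let $c>1$. In the subexponential case, choose $\theta>1/c$ and set $\vartheta=1/(c\theta)$. In the geometric case, choose $\kappa'\in(\kappa,c\kappa)$ and $\vartheta\in(\kappa'/(c\kappa),1)$. Take

$$Y=\frac{\log h}{(1-\vartheta)h}.$$

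By (20) or (21), $\bar u(Y)\le2\vartheta Yh$ for large $m$. The bracket in (19) is then eventually at least $h^{-\vartheta/(1-\vartheta)}(h^{-1/2}-2h^{-1})$. This gives $\Delta_m(h)\ge H_m^{-C}$. □

### A.6 Proof of Theorem 3

(i) Let $V_n$ be spanned by the first $n$ eigenfunctions of $\Gamma$. Take $v_n=v_n^*$ for $n\ge1$ if these are all positive. If $\Gamma$ has finite rank $n_0$, take $v_n=1$ for $n<n_0$ and $v_n=e^{-n}$ otherwise. In both cases (3) holds for every $m$, and

$$\sum_{n\ge1}\frac1n\log\frac{v_{n-1}}{v_n}=\sum_{n\ge1}\frac{\log(1/v_n)}{n(n+1)}=\infty.$$

Hence $U(1)\to\infty$ and $\mathcal E(h)\to0$ as $m\to\infty$.

Given two densities, apply Theorem 1 with $\bar g=g_0$ and the larger of their two values of $\Lambda$. Their extensions agree almost surely for almost all $x$. They then agree for every $x$, since $x\mapsto g_0^Z(x)$ is continuous in $L^1$.

(ii) Replacing $v_n$ by $\min\{v_n,1/(n+1)\}$, we may assume that $v_n\to0$. For $j\ge1$, let $N_j$ be the least $n$ with $v_n\le e^{-2j}$. Then

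$$\sum_{j\ge1}\frac1{N_j}=\sum_{n\ge1}\frac{\lfloor\frac12\log(1/v_n)\rfloor}{n(n+1)}<\infty.$$

Put $n_j=\max\{j,N_j\}$. Monotonicity and summability imply that $n_j=N_j$ for large $j$.

Let $a_j=15/n_j$ and $w=\sum_ja_j$. Let $\psi$ be the distribution function of a sum of independent uniform variables on the intervals $[0,a_j]$. This is the usual Denjoy–Carleman construction (Hörmander, 1983, Section 1.3). The function $\psi$ is infinitely differentiable and rises from $0$ to $1$ on $[0,w]$. Its $j$-th derivative is a $j$-fold difference quotient of a distribution function, so $|\psi^{(j)}|\le(2/a_j)^j$.

Split $[0,1]$ into $b=\lfloor n_j/j\rfloor$ equal pieces, and expand to degree $j-1$ at their midpoints. Every translate of $\psi$ is then uniformly within

$$\frac{(2/a_j)^j}{(2b)^j\,j!}\le\Big(\frac{2e}{15}\Big)^j\le e^{-j}\tag{22}$$

of a fixed space of piecewise polynomials. This space has dimension at most $n_j$ and contains the constants.

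Let $p=w+1$. Let $t_0$ be uniform on $(0,p)$ and known at time zero, and let $t_i=t_0+ip$. At each $t_i$, an independent fair coin $\zeta_i\in\{0,1\}$ is revealed. For $\eta\in(0,\frac12]$, define

$$\frac{B_t}{B_s}=\prod_{i\in\mathbb Z}\frac{1-\eta\zeta_i\psi(s-t_i-1)}{1-\eta\zeta_i\psi(t-t_i-1)}.$$

The short rate is stationary, nonnegative, bounded and infinitely differentiable. As in Lemma 6, $g_t(x)=B_t/B_{t+x}$ is known at time $t$ for $x\le1$, so every strictly positive martingale starting at one is a pricing density.

At most one factor of the product varies on $[t,t+1]$. Thus $g_t$ is a constant plus a translate of $\psi$ with a coefficient of modulus at most $2\eta$. It follows that $v_n^*\le4\eta^2$ for $n\ge1$ and, by (22), that $v_n^*\le4\eta^2e^{-2j}$ for $n\ge n_j$. For large $j$ and $n_j\le n<n_{j+1}$, we have $v_n>e^{-2j-2}$. A sufficiently small $\eta$ therefore gives $v_n^*\le v_n$ for all $n$.

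With $\lambda=\min\{\Lambda,\frac12\}$, take $Z=1$ and

$$Z_t'=\prod_{1\le t_i\le t}\big(1+\lambda(2\zeta_i-1)\big).$$

This product has at most $t$ factors, so $Z'$ is $\Lambda$-bounded. It changes the probability of $\zeta_i=1$ to $(1+\lambda)/2$ for all coins revealed from time one on. By independence, the infinite-maturity yields under $Z$ and $Z'$ are

$$-\frac1p\log\Big(1-\frac\eta2\Big)\qquad\text{and}\qquad-\frac1p\log\Big(1-\frac{\eta(1+\lambda)}2\Big),$$

which are different. □
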